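# Asymptotic Analysis of Momentum LMS at the Boundary of a Convex Truncation Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** For small gains, LMS with gain $\mu$ and momentum $\gamma$ is regarded as equivalent to plain LMS with gain $\eta=\mu/(1-\gamma)$. We show that this can fail by an unbounded factor when the optimal filter lies on the boundary of a compact convex domain, onto which the estimate, but not the momentum buffer, is projected.

Take bounded, stationary, ergodic and mixing signals, with input covariance $I$ and long-run gradient noise covariance $\sigma^2I$. If $\gamma$ is fixed and the domain has an interior, the excess risk is asymptotically $\eta\sigma^2d/2$, where $d$ is the filter length. If $\mu=(1-\gamma)^2\to0$, then $d$ is replaced by a number between $\delta/2$ and $4\delta$, where $\delta$ is the statistical dimension of the tangent cone. For $\mu=c(1-\gamma)^2$ with $c\le1/(1+\sqrt{2d/\delta})$, it is replaced by at most $((1-c)/d+c/\delta)^{-1}$, and high-dimensional circular cones attain this bound. For independent Gaussian inputs we also prove a finite-gain bound with no explicit dependence on $d$.

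## Introduction

- The least mean square (LMS) algorithm is the stochastic gradient method of linear filtering, and it is often run with Polyak's momentum.
- K. Yuan, B. Ying and A. H. Sayed (2016) showed, for independent data, that fixed momentum merely rescales a small gain.
- L. Gerencsér, B. Cs. Csáji and S. Sabanis (2018) treated mixing signals under the synchronization $\mu=c(1-\gamma)^2$. They too arrived at the asymptotic error of LMS with gain $\mu/(1-\gamma)$.
- Their analysis uses a truncation domain as a technical device, and the mean dynamics stays in its interior. But a domain that expresses prior knowledge, such as sparsity or monotonicity, typically has the optimal filter on its boundary.
- We ask: **does the equivalence survive on the boundary?**
- For bounded mixing signals and compact convex domains with an interior, it survives for fixed $\gamma$ (Theorem 1). Under the synchronization, the excess risk is instead governed by the statistical dimension of the tangent cone (Theorem 2).
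- For white inputs and $c$ below an explicit threshold, we find the sharp bound over all cones (Theorem 3). For independent Gaussian inputs, the effect is already present at finite gains (Theorem 4).

The closest earlier results are the following.

- The statistical dimension and its local versions govern *batch* estimation: see Chandrasekaran et al. (2012), Amelunxen et al. (2014) and Chatterjee (2014). Oymak, Recht and Soltanolkotabi (2015) reach this sample size by batch projected gradient descent.
- Streaming methods designed for sparsity were given by Agarwal et al. (2012) and Steinhardt et al. (2014). Duchi and Ruan (2021) showed that projected stochastic gradients can fail to identify active constraints, and used dual averaging instead.
- Gao, Rodomanov and Stich (2024) showed that momentum can replace large batches in proximal methods. Their recursion includes ours, but their bounds involve the total noise variance, which is of order $d$ here.

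## The Optimal Filter and Its Domain

- **[C0]** The input-output pairs $(x_n,y_n)\in\mathbb R^d\times\mathbb R$, $n\in\mathbb Z$, form a strictly stationary and ergodic process.
- **[C1]** $R\doteq\mathbb E[x_nx_n^{\mathrm T}]$ is non-singular. Its smallest and largest eigenvalues are $\ell$ and $L$.

Put $\theta^*\doteq R^{-1}\mathbb E[x_ny_n]$, $v_n\doteq y_n-x_n^{\mathrm T}\theta^*$ and $|u|_R^2\doteq u^{\mathrm T}Ru$.

- **[C2]** The domain $D$ is compact and convex, and contains $\theta^*$ and the non-random initial estimate $\theta_0$.
- **[C3]** The signals are bounded and, with $\mathcal F_n\doteq\sigma(x_j,y_j:j\le n)$,
$$\sum_{k\ge1}\Big(\big\|\mathbb E[x_kv_k\mid\mathcal F_0]\big\|_\infty+\big\|\mathbb E[x_kx_k^{\mathrm T}-R\mid\mathcal F_0]\big\|_\infty\Big)<\infty .$$

Condition C3 covers bounded $\phi$-mixing signals with summable coefficients. Define
$$S\doteq\sum_{k\in\mathbb Z}\mathbb E[v_kv_0\,x_kx_0^{\mathrm T}],\qquad \tau\doteq\operatorname{tr}S .$$

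Let $C\doteq D-\theta^*$. The tangent cone $K$ is the closed conic hull of $C$, and $K^\circ$ is its polar. With $\Pi$ denoting Euclidean projection and $g\sim\mathcal N(0,I)$, set
$$\varphi(z)\doteq\sup\{u\cdot z:u\in K,\ |u|_R\le1\}=|\Pi_{R^{1/2}K}R^{-1/2}z|,\qquad w\doteq\mathbb E\,\varphi(S^{1/2}g)^2 .$$
If $S=\sigma^2R$, then $w=\sigma^2\delta$, where $\delta\doteq\mathbb E|\Pi_{R^{1/2}K}\,g|^2$ is the *statistical dimension* of $R^{1/2}K$.

## Projected Momentum LMS

Let $0\le\gamma<1$, $\lambda\doteq1-\gamma$, $\eta\doteq\mu/\lambda$ and $H_{n+1}\doteq x_{n+1}(y_{n+1}-x_{n+1}^{\mathrm T}\theta_n)$. Starting from $m_0=0$, the algorithm is
$$m_{n+1}\doteq\gamma m_n+\lambda H_{n+1},\qquad\theta_{n+1}\doteq\Pi_D(\theta_n+\eta\,m_{n+1}).\tag{1}$$

Without projection this is $\theta_{n+1}=\theta_n+\mu H_{n+1}+\gamma(\theta_n-\theta_{n-1})$. For $\gamma=0$ it is projected LMS. Projecting the second-order recursion directly, as Jin, Zheng and Guo (2026) do, discards the rejected part of the momentum. That is a different algorithm, and we do not analyze it.

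Write $\Delta_n\doteq\theta_n-\theta^*$. The projection subtracts a normal vector $\nu_n$:
$$\Delta_n-\Delta_{n-1}=\eta(m_n-\nu_n),\qquad\nu_n\cdot(\Delta_n-u)\ge0\quad\text{for all }u\in C.\tag{2}$$
Since $\Delta_{n-1}\in C$, we have $|\nu_n|\le|m_n|$ and $|\Delta_n-\Delta_{n-1}|\le\eta|m_n|$. Under C2 and C3, the sequences $\Delta$, $m$ and $\nu$ are bounded uniformly in the gains.

For a bounded sequence $f$, let $\bar{\mathbb E}f$ be the limit of $N^{-1}\sum_{n\le N}\mathbb Ef_n$ along a free ultrafilter. This mean is linear, positive and shift-invariant. The long-run excess risk and its normalized version are
$$\mathcal E\doteq\bar{\mathbb E}|\Delta|_R^2,\qquad\mathcal M\doteq2\mathcal E/\eta .$$
The ultrafilter may depend on the gains, so our results hold for both the upper and the lower Cesàro limit.

## The Normal Term and the Noise

Let $\rho(t)$ be the supremum of $|\Pi_K\nu|$ over normals $\nu$ to $C$, with $|\nu|\le1$, at points of norm at most $t$. A limit of normals at points tending to $0$ lies in $K^\circ$. Hence $\rho(t)\downarrow0$ as $t\downarrow0$, and
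$$u\cdot\nu_n\le\rho(|\Delta_n|)\,|u|\,|\nu_n|\qquad\text{for all }u\in K.\tag{3}$$

For the noise we use the martingale approximation of Gordin (1969). Put
$$\varepsilon_n(u)\doteq x_nv_n-(x_nx_n^{\mathrm T}-R)u,\qquad B_n(u)\doteq\sum_{k\ge1}\mathbb E[\varepsilon_{n+k}(u)\mid\mathcal F_n].$$
Then $M_n(u)\doteq\varepsilon_n(u)+B_n(u)-B_{n-1}(u)$ is a martingale difference. By C3, both $B_n$ and $M_n$ are affine in $u$ with bounded coefficients.

The sequence $\xi_n\doteq M_n(0)$ is stationary and ergodic. Its covariance is $S$, because its partial sums differ from those of $x_nv_n$ by a bounded term. With $z_n\doteq B_n(\Delta_n)$,
$$H_{n+1}=-R\Delta_n+M_{n+1}(\Delta_n)+z_n-z_{n+1}+O(\eta|m_{n+1}|).\tag{4}$$

## Excess Risk with Fixed Momentum

We begin with the baseline. For $\gamma=0$, it is what Itô's formula suggests for the reflected diffusion limits of Buche and Kushner (2002).

**Theorem 1: Fixed Momentum.** *Assume C0–C3, and that $D$ has non-empty interior. For each fixed $\gamma\in[0,1)$, we have $\mathcal M\to\tau$ as $\mu\to0$.*

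*Proof.* By (1), $m_{n+1}=H_{n+1}+(\gamma/\lambda)(m_n-m_{n+1})$. So, by (4), the sequence $Z_n\doteq\Delta_n+\eta(z_n+\gamma m_n/\lambda)$ satisfies
$$Z_{n+1}-Z_n=\eta\big(-R\Delta_n+M_{n+1}(\Delta_n)-\nu_{n+1}\big)+O(\eta^2).$$
Moreover, $Z_n$ is $\mathcal F_n$-measurable and within $O(\eta)$ of both $\Delta_n$ and $\Delta_{n+1}$. Applying $\bar{\mathbb E}$ to $|Z_{n+1}|^2-|Z_n|^2$ gives
$$2\mathcal E+2\bar{\mathbb E}[\Delta\cdot\nu]=\eta\tau+\eta\,O\big(\bar{\mathbb E}|\Delta|+\bar{\mathbb E}|\nu|+\eta\big).\tag{5}$$
Both terms on the left are non-negative, so both are $O(\eta)$.

Applying $\bar{\mathbb E}$ to $Z_{n+1}-Z_n$ now gives $\bar{\mathbb E}\nu=O(\sqrt\eta)$. If $C$ contains the ball with center $u$ and radius $r$, then (2) implies $r|\nu_n|\le\nu_n\cdot(\Delta_n-u)$. Hence $\bar{\mathbb E}|\nu|=O(\sqrt\eta)$.

Next, the expectation of $|Z_{n+1}|^4-|Z_n|^4$ equals that of
$$-4\eta\big(|\Delta_n|^2|\Delta_n|_R^2+|\Delta_{n+1}|^2\Delta_{n+1}\cdot\nu_{n+1}\big)+O(\eta^2|\Delta_n|^2+\eta^4).$$
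Thus $\bar{\mathbb E}[|\Delta|^2\Delta\cdot\nu]=O(\eta^2)$. Splitting at $|\Delta|=t\sqrt\eta$ and using (3),
$$\bar{\mathbb E}[\Delta\cdot\nu]\le t\sqrt\eta\,\rho(t\sqrt\eta)\,\bar{\mathbb E}|\nu|+O(\eta/t^2).$$
Letting $\eta\to0$ and then $t\to\infty$ shows that $\bar{\mathbb E}[\Delta\cdot\nu]=o(\eta)$. The claim follows from (5). ∎

## Second-Order Calculus for Synchronized Gains

From now on $\mu=c(1-\gamma)^2$, that is, $\eta=c\lambda$. Limits refer to $\lambda\to0$ with $c>0$ fixed.

For bounded sequences define
$$\langle a,b\rangle\doteq\lambda^{-1}\bar{\mathbb E}[a\cdot b],\qquad\|a\|^2\doteq\langle a,a\rangle,\qquad\|a\|_R\doteq\|R^{1/2}a\|.$$
Modulo null sequences, the delay $(qa)_n\doteq a_{n-1}$ is unitary. Put
$$s\doteq(1-q)/\lambda,\qquad J\doteq(1+s)^{-1}.$$

The operator $s$ is normal and $s+s^*=\lambda s^*s$, so its spectrum lies in the closed right half-plane. Call a proper real rational function $F$ *stable* if its poles have negative real parts. Then $F(s)$ is a causal filter with summable weights, and its norm is at most $\sup_\omega|F(i\omega)|$. Initial conditions of such filters do not affect $\bar{\mathbb E}$.

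The identity for $s+s^*$ gives
$$\langle a,sa\rangle=\tfrac\lambda2\|sa\|^2,\qquad\langle a,Ja\rangle=\|Ja\|^2+\tfrac\lambda2\|sJa\|^2.\tag{6}$$
Cauchy–Schwarz applied to $\|a\|^2=\langle Ja,(1+s^*)a\rangle$ gives
$$\|a\|^4\le\|Ja\|^2\big(\|a\|^2+(1+\lambda)\|sa\|^2\big).\tag{7}$$

**Lemma 1.** *Assume C0, C1 and C3. If $F$ is stable and strictly proper, the stationary variables $\lambda^{-1/2}(F(s)\xi)_n$ have bounded fourth moments and converge weakly to $\mathcal N(0,\|F\|_2^2S)$, where $\|F\|_2^2\doteq\frac1{2\pi}\int|F(i\omega)|^2d\omega$.*

*Proof.* Let $f$ be the impulse response of $F$. By partial fractions, the weights of $F(s)$ are $\lambda f(\lambda j)+O(\lambda^2e^{-\epsilon\lambda j})$ for some $\epsilon>0$. The ergodic theorem and summation by parts show that the normalized sum of conditional covariances tends to $S\int_0^\infty f^2$. The increments are $O(\sqrt\lambda)$, so the martingale central limit theorem and Burkholder's inequality apply. ∎

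We will use the values $\|1/(1+s)\|_2^2=1/2$ and $\|1/(s^2+p_1s+p_0)\|_2^2=1/(2p_0p_1)$.

## Reduced Dynamics

Let $G\doteq J\xi$. Part (c) below is a one-sided, constrained form of a fluctuation–dissipation relation (cf. Yaida, 2019). We use it as a Popov multiplier is used in absolute stability theory.

**Lemma 2.** *Assume C0–C3. Then:*

*(a) $\limsup\|\Delta\|_R^2\le(1+cL)^2w/2$, and $\|m\|$, $\|\nu\|$, $\|s\Delta\|$ are $O(1)$.*

*(b) $c^{-1}s\Delta+\nu=m=G-RJ\Delta+o(1)$ in norm.*

*(c) $Q\doteq\langle\Delta,m\rangle\ge0$, and $\|s\Delta\|^2\le c\,(Q+\|\Delta\|_R^2)+o(1)$.*

*(d) If $u$ is a bounded $K$-valued sequence with $\bar{\mathbb E}|u|^4=O(\lambda^2)$, then $\sup_j\langle u,q^j\nu\rangle\le o(1)$.*

*Proof.* Put $\epsilon\doteq\sqrt\lambda\,(1+\|\Delta\|)$. By (1) and (4),
$$(1+\gamma s)m=H=\xi-Rq\Delta+\xi'-\lambda sz+O(\lambda).$$
Here the last term is bounded pointwise, and $\xi'_n\doteq M_n(\Delta_{n-1})-\xi_n$ is a martingale difference of size $O(|\Delta_{n-1}|)$.

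Apply $(1+\gamma s)^{-1}$, whose weights are $\lambda\gamma^j$. By orthogonality, $\xi'$ contributes $O(\sqrt\lambda\|\Delta\|)$ in norm. The last two terms contribute $O(\sqrt\lambda)$. For the first two terms, use
$$\frac1{1+\gamma s}-J=\frac{\lambda s}{1+\gamma s}J,\qquad\frac q{1+\gamma s}-J=\frac{-\lambda s^2}{(1+\gamma s)(1+s)}.$$
As $\|G\|=O(1)$, we obtain
$$m=G-RJ\Delta+O(\epsilon).\tag{8}$$

Taking $u=0$ in (2) and using (6) gives $Q\ge0$. Taking $u=\Delta_{n-1}$, and then using $m=\gamma qm+\lambda H$, gives
$$c^{-1}\|s\Delta\|^2\le\langle m,s\Delta\rangle=Q-\langle H,q\Delta\rangle.$$
By shift invariance, $\bar{\mathbb E}[(z_n-z_{n+1})\cdot\Delta_n]=\bar{\mathbb E}[z_n\cdot(\Delta_n-\Delta_{n-1})]$. So (4) yields $\langle H,q\Delta\rangle=-\|\Delta\|_R^2+O(\bar{\mathbb E}|m|)$. Also $\bar{\mathbb E}|m|\le\sqrt\lambda\|m\|=O(\epsilon)$ by (8). Hence
$$\|s\Delta\|^2\le c\,(Q+\|\Delta\|_R^2)+O(\epsilon).\tag{9}$$

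Let $X\doteq\|\Delta\|_R^2$, $Y\doteq\|J\Delta\|_R^2\le X$ and $a\doteq(1+\lambda)cL$. Applying (7) to $R^{1/2}\Delta$, and then (9),
$$X^2\le Y\big((1+a)X+aQ+O(\epsilon)\big)\le X\big((1+a)(Y+Q)+O(\epsilon)\big).$$
By (6) and (8), $Y+Q\le\langle\Delta,G\rangle+O(\epsilon\sqrt X)$.

The cone enters at this point. Since $\Delta_n\in K$, we have $\Delta_n\cdot G_n\le|\Delta_n|_R\,\varphi(G_n)$. Lemma 1 then gives $\langle\Delta,G\rangle\le\sqrt{X(w/2+o(1))}$. Therefore
$$X\le(1+a)\sqrt{X(w/2+o(1))}+O\big(\sqrt\lambda(1+X)\big).$$
This proves the bound on $X$ and shows that $\epsilon\to0$. The rest of (a), (b) and (c) follows from (2), (8) and (9).

For (d), inequality (3) and Hölder's inequality give
$$\langle u,q^j\nu\rangle\le\big(\bar{\mathbb E}\rho(|\Delta|)^4\big)^{1/4}\big(\lambda^{-2}\bar{\mathbb E}|u|^4\big)^{1/4}\|\nu\|.$$
The first factor tends to zero, because $\rho\le1$, $\rho(0+)=0$ and $\bar{\mathbb E}|\Delta|^2=O(\lambda)$. ∎

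## Excess Risk with Synchronized Momentum

**Theorem 2: Synchronized Momentum.** *Assume C0–C3, fix $c>0$, and let $\mu=c(1-\gamma)^2\to0$. Then*
$$\frac{\ell}{1+c\ell}\,w\;\le\;\liminf\mathcal M\;\le\;\limsup\mathcal M\;\le\;\frac{(1+cL)^2}{c}\,w .$$

*Proof.* Since $\mathcal M=2\|\Delta\|_R^2/c$, the upper bound is Lemma 2(a).

For the lower bound, let $b\doteq c\ell$ and $F\doteq b/(s+b)$. This filter has positive weights summing to one. Define
$$u_n\doteq R^{-1/2}\Pi_{R^{1/2}K}R^{-1/2}(FG)_n\in K .$$
Then $u_n\cdot(FG)_n=|u_n|_R^2=\varphi((FG)_n)^2$, and Lemma 1 gives $\|u\|_R^2\to bw/(2(1+b))$. By Lemma 2(b) and (d),
$$\|u\|_R^2=\langle u,FG\rangle\le\big\langle R^{1/2}u,\;F\big((cR)^{-1}s+J\big)R^{1/2}\Delta\big\rangle+o(1).$$

On the eigenspace of $cR$ with eigenvalue $a\ge b$, the filter on the right is
$$\frac{b\,(s^2+s+a)}{a\,(s+b)(s+1)} .$$
On the imaginary axis, $|s^2+s+a|\le|s+a||s+1|$ and $b|s+a|\le a|s+b|$. So the filter has norm at most one, and $\|u\|_R^2\le\|u\|_R\|\Delta\|_R+o(1)$. The lower bound follows. ∎

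## The Harmonic Law for White Inputs

Suppose that $R=I$ and $w>0$, so that $w\le\tau$. Define $\mathcal M_c>0$ by
$$\frac1{\mathcal M_c}\doteq\frac{1-c}{\tau}+\frac cw .$$

**Theorem 3: The Harmonic Law.** *Assume C0–C3, $R=I$, $w>0$ and $\mu=c(1-\gamma)^2$.*

*(a) If $0<c\le1/(1+\sqrt{2\tau/w})$, then $\limsup_{\lambda\to0}\mathcal M\le\mathcal M_c$.*

*(b) Fix any $c>0$ and $\phi\in(0,\pi/2)$. For each $d$, let $S=I$ and let $K$ be the circular cone $\{(u_1,u'):|u'|\le u_1\tan\phi\}$. Then*
$$\lim_{d\to\infty}\limsup_{\lambda\to0}\,|\mathcal M/\mathcal M_c-1|=0 .$$

*Proof of (a).* Put $U\doteq\Delta/c$, so that $\mathcal M=2c\|U\|^2$. We compare $U$ with the solution of a linear system in which $\nu$ is replaced by $\kappa U$. Define
$$p_0\doteq c\tau/w,\qquad\kappa\doteq p_0-c\ge0,\qquad p_1\doteq1+\kappa,$$
$$P(s)\doteq s^2+p_1s+p_0,\qquad\Lambda\doteq P(s)J=s+\kappa+cJ,\qquad\Gamma\doteq P(s)^{-1}\xi .$$
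Then $\Lambda\Gamma=G$ and $\mathcal M_c=\tau/p_1$. The condition on $c$ says exactly that
$$\beta\doteq cP(1)=2c-c^2+2c^2\tau/w\le1 .$$

Let $e$ satisfy $\|e\|+\|se\|=O(1)$. Up to $O(\lambda)$, the identities (6), $s+s^*=\lambda s^*s$ and $sJ=1-J$ give
$$\langle se,e\rangle=0,\qquad\langle e,Je\rangle=\|Je\|^2,\qquad-\langle se,Je\rangle=\|e\|^2-\|Je\|^2=\|Jse\|^2 .$$
Expanding the square therefore yields
$$\|\Lambda e\|^2=p_0^2\|e\|^2+\|se\|^2-\beta\big(\|e\|^2-\|Je\|^2\big)+o(1).\tag{10}$$
As $\beta\le1$ and $\|Jse\|\le\|se\|$, this is at least $p_0^2\|e\|^2-o(1)$. For $e=U-\Gamma$ we get
$$p_0^2\|U-\Gamma\|^2\le\|\Lambda U-G\|^2+o(1).\tag{11}$$

To evaluate the right side we use causality. We have $G_n=(G_{n-1}+\lambda\xi_n)/(1+\lambda)$, so every bounded adapted sequence $a$ satisfies $\langle sa,G\rangle=\langle a,G\rangle/(1+\lambda)$. Applying this to $U$ and to $JU$ gives
$$2\langle\Lambda U,G\rangle=(2+2\kappa+c)\langle U,G\rangle+o(1)=P(1)\langle U,G\rangle+o(1).$$

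By Lemma 2, the number $Q'\doteq Q/c\ge0$ satisfies
$$Q'=\langle U,G\rangle-c\|JU\|^2+o(1),\qquad\|sU\|^2\le Q'+c\|U\|^2+o(1).$$
Using (10) with $e=U$, and then $P(1)\ge1$,
$$\begin{aligned}\|\Lambda U-G\|^2&=(p_0^2-\beta)\|U\|^2+\|sU\|^2-P(1)Q'+\tau/2+o(1)\\&\le(p_0^2-\beta+c)\|U\|^2+\tau/2+o(1).\end{aligned}$$

For the left side of (11), Lemma 1 and $U_n\in K$ give
$$\|\Gamma\|^2\to\frac{\tau}{2p_0p_1},\qquad\langle U,\Gamma\rangle\le\|U\|\sqrt{\frac{w}{2p_0p_1}}+o(1).$$
Substitute these estimates into (11), and use $\beta-c=c(p_0+p_1)$. With $y\doteq(\mathcal M/\mathcal M_c)^{1/2}$, the result is
$$(p_0+p_1)\,y^2\le2p_0\,y+p_1-p_0+o(1).$$
The larger root of the corresponding quadratic is $1$, so $\limsup y\le1$.

*Proof of (b).* Here every $O(\cdot)$ is taken after $\lambda\to0$, with a constant depending only on $c$ and $\phi$.

A standard Gaussian vector is within $O(1)$, in $L^2$, of a vector $(0,u')$ with $|u'|=\sqrt d$. The projection of $(0,u')$ onto $K$ has length $\sqrt d\sin\phi$. Hence $w/d\to\sin^2\phi$.

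Keep the notation of (a), but take $p_0\doteq c/\sin^2\phi$. Then $\kappa=c\cot^2\phi$ and $\mathcal M_c\sim d/p_1$. Let primes denote the last $d-1$ coordinates, put $r^2\doteq\lambda d/(2p_0p_1)$, and define
$$\hat U\doteq(r\cot\phi,\ \Gamma'),\qquad\hat\nu\doteq\kappa\,(-r\tan\phi,\ \Gamma').$$
These satisfy $(s+cJ)\hat U+\hat\nu=(0,G')$. So, by Lemma 2(b), the difference $e\doteq U-\hat U$ obeys
$$\|(s+cJ)e+\nu-\hat\nu\|=O(1).\tag{12}$$
By Lemmas 1 and 2, and since $|\nu|,|sU|\le|m|$, the norms of $U$, $sU$, $\nu$, $\hat U$, $s\hat U$ and $\hat\nu$ are all $O(\sqrt d)$.

Obtain $\tilde U$ and $\tilde\nu$ from $\hat U$ and $\hat\nu$ by rescaling $\Gamma'_n$ to length $r$, in any direction if $\Gamma_n'=0$. By Lemma 1, this changes them by $O(1)$ in norm. Now $\tilde U_n\in K$, $\tilde\nu_n\in K^\circ$ and $\tilde U_n\cdot\tilde\nu_n=0$. Thus (2) and Lemma 2(d) give
$$\langle U-\tilde U,\nu-\tilde\nu\rangle=\langle U,\nu\rangle-\langle U,\tilde\nu\rangle-\langle\tilde U,\nu\rangle\ge-o(1).$$
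It follows that $\langle e,\nu-\hat\nu\rangle\ge-O(\sqrt d)$.

Pairing (12) with $e$ and using (6), we find $\|Je\|^2=O(\sqrt d)$. Then (7) gives $\|e\|^2=O(d^{3/4})$. Consequently
$$\mathcal M=2c\|\hat U\|^2+o(d)=\frac{cd\,(1+\cot^2\phi)}{p_0p_1}+o(d)=\frac d{p_1}+o(d).\qquad∎$$

## Finite Gains and Long Filters

So far $\lambda$ has tended to zero with $d$ fixed. For Gaussian inputs, a memory $1/\lambda$ of the order of $\delta+1$ is enough.

- **[C4]** The $x_n$ are i.i.d. $\mathcal N(0,R)$. The $v_n$ are i.i.d., independent of the inputs, with mean zero and variance $\sigma^2$. The domain $D\ni\theta^*,\theta_0$ is closed and convex.

To cover filters that are only near the boundary, we localize the cone. Put $\varphi_0\doteq\varphi$ and, for $t>0$,
$$\varphi_t(z)\doteq t^{-1}\sup\{u\cdot z:u\in C,\ |u|_R\le t\}.$$
Let $\delta_t\doteq\mathbb E\,\varphi_t(R^{1/2}g)^2$, so that $\delta_t\le\delta_0=\delta$. We also write
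$$X_n\doteq\mathbb E|\Delta_n|_R^2,\qquad\bar X_n\doteq\lambda\sum_{j=1}^n\gamma^{n-j}X_{j-1},\qquad N_n\doteq\lambda\sum_{j=1}^n\gamma^{n-j}\varepsilon_j(\Delta_{j-1}).$$

**Lemma 3.** *Under C1 and C4, $\;\mathbb E\,\varphi_t(N_n)^2\le103\,(\delta_t+1)\,\lambda\,(\sigma^2+\bar X_n)$ for all $t\ge0$.*

*Proof.* The function $\psi(z)\doteq\varphi_t(R^{1/2}z)$ is sublinear, with $0\le\psi(z)\le|z|$. We first show that a standard Brownian motion $W$ and an integrable stopping time $T$ satisfy
$$\mathbb E\,\psi(W_T)^2\le100\,\delta_t\,\mathbb ET.\tag{13}$$

For $k\in\mathbb Z$, let $Y_k$ be the supremum of $\psi(W_u-W_{2^k})$ over $2^k\le u\le2^{k+1}$. It is independent of the past at time $2^k$, and Doob's inequality gives $\mathbb EY_k^2\le4\delta_t2^k$. By sublinearity,
$$\psi(W_T)\le\sum_{2^k<T}\mathbb EY_k+\sum_{2^k<T}(Y_k-\mathbb EY_k).$$
The first sum is at most $7\sqrt{\delta_tT}$. The second has orthogonal terms and second moment at most $8\delta_t\mathbb ET$. This proves (13).

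Now write $R^{1/2}\Delta_{j-1}=h_ju_j$, with $h_j\ge0$ and a predictable unit vector $u_j$. Let $\zeta_j\doteq u_j\cdot R^{-1/2}x_j$ and $e_j\doteq v_j-h_j\zeta_j$, and let $\zeta_j'$ be new independent standard normals. Then
$$g_j\doteq R^{-1/2}x_j+(\zeta_j'-\zeta_j)u_j$$
is standard Gaussian, and independent of the past and of $(\zeta_j,v_j)$. Moreover,
$$R^{-1/2}\varepsilon_j(\Delta_{j-1})=e_jg_j+\big(e_j(\zeta_j-\zeta_j')+h_j\big)u_j .$$

Put $T\doteq\sum_{j\le n}\lambda^2\gamma^{2(n-j)}e_j^2$, so that $\mathbb ET\le\lambda(\sigma^2+\bar X_n)$. Realize the $g_j$ as increments of a Brownian motion, with $e_j$ revealed before the $j$th increment. By the Dambis–Dubins–Schwarz time change, $\sum_j\lambda\gamma^{n-j}e_jg_j=W_T$ with $T$ a stopping time, so (13) applies.

The remaining terms are martingale differences with conditional second moments $2\sigma^2+3h_j^2$. Their weighted sum has second moment at most $3\,\mathbb ET$. Finally, $(10\sqrt{\delta_t}+\sqrt3)^2\le103(\delta_t+1)$. ∎

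**Theorem 4: Finite Gains.** *Assume C1 and C4, and let $t\ge0$. If $\mu=c(1-\gamma)^2$, $cL\le1/16$ and $\lambda\le1/(1700(\delta_t+1))$, then for all $n\ge0$,*
$$\mathbb E|\theta_n-\theta^*|^2\le2e^{-\eta\ell n/4}\,|\theta_0-\theta^*|^2+\frac{660\,\lambda\,(\delta_t+1)\,\sigma^2+2t^2}{\ell}.$$

*Proof.* Let $a\doteq cL$, $A_n\doteq\mathbb E|\Delta_n|^2$ and $Q_n\doteq\mathbb E[m_n\cdot\Delta_n]$. Taking $u=0$ and $u=\Delta_{n-1}$ in (2) gives
$$A_n-A_{n-1}\le2\eta Q_n,\qquad\mathbb E|\Delta_n-\Delta_{n-1}|^2\le\eta\,(Q_n-\gamma Q_{n-1}+\lambda X_{n-1}).\tag{14}$$

Define the lag by $r_0\doteq\Delta_0$ and $r_n\doteq\gamma r_{n-1}+\Delta_n-\Delta_{n-1}$. By induction, $m_n=N_n-R\Delta_n+Rr_n$. Convexity gives the usual lag estimate (cf. Gao et al., 2024, Lemma 1),
$$|r_n|_R^2\le\gamma|r_{n-1}|_R^2+(L/\lambda)|\Delta_n-\Delta_{n-1}|^2 .$$
Inserting (14) and iterating,
$$\mathbb E|r_n|_R^2\le aQ_n+a\bar X_n+\gamma^nX_0 .$$

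Since $C$ is convex and contains $0$, we have $N_n\cdot\Delta_n\le\varphi_t(N_n)\max(t,|\Delta_n|_R)$. Two applications of Young's inequality then give
$$Q_n\le\mathbb E\varphi_t(N_n)^2+t^2/4+\mathbb E|r_n|_R^2-X_n/2 .$$

Put $k\doteq103(\delta_t+1)\lambda\le1/16$, $f\doteq k\sigma^2+t^2/4$ and $Z_n\doteq\bar X_n/8+\gamma^nX_0$. By Lemma 3 and the last two displays,
$$(1-a)Q_n\le f+Z_n-X_n/2,\qquad\text{where}\quad Z_{n+1}=\gamma Z_n+\lambda X_n/8 .$$
By (14), the function $V_n\doteq(1-a)A_n+4cZ_{n+1}$ therefore satisfies
$$V_n-V_{n-1}\le\eta\,(2f-2Z_n-X_n/2)\le\eta\,(2f-\ell V_n/3).$$
The last step uses $\ell V_n\le\frac{33}{32}X_n+\frac14Z_n$.

Hence $V_n\le(1+\eta\ell/3)^{-n}V_0+6f/\ell$. The claim follows from $V_0\le(1+3a)A_0$ and $A_n\le\frac{16}{15}V_n$. ∎

## Comparing Fixed and Synchronized Momentum

Assume C0–C3, $R=I$ and $S=\sigma^2I$ with $\sigma>0$, and let $D$ have an interior. At the same effective gain $\eta\to0$, the excess risks compare as follows.

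| Momentum | Limiting value of $2\mathcal E/(\eta\sigma^2)$ |
|---|---|
| None, or any fixed $\gamma$ | $d$ |
| Synchronized, $c\le1/(1+\sqrt{2d/\delta})$ | at most $\big((1-c)/d+c/\delta\big)^{-1}$ |
| Synchronized, $c=1$ | between $\delta/2$ and $4\delta$ |

- Let $\theta^*$ have $k\ge1$ non-zero taps, and let $D$ be the $\ell_1$ ball of radius $\|\theta^*\|_1$. Then $\delta\le2k\log(d/k)+2k$ (cf. Chandrasekaran et al., 2012). So $c=1$ lowers the excess risk by a factor of at least $d/(8k\log(ed/k))$.
- For the same ball, under C4 with $R=I$ and $\sigma=0$, Theorem 4 reaches relative mean-square error $\epsilon\le1/2$ in $O(k\log(ed/k)\log(1/\epsilon))$ steps. This can be far fewer samples than there are taps.
- By Theorem 3(b), thin high-dimensional circular cones have $\mathcal M\sim w/c$. Letting $c\to0$ or $c\to\infty$ shows that neither bound of Theorem 2 can be improved by a uniform constant factor.

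## Summary

- We studied momentum LMS when the optimal filter may lie on the boundary of a convex domain, projecting the estimate but not the momentum buffer.
- For bounded mixing signals and compact domains with an interior, fixed momentum gains nothing from the constraint, to first order.
- Under $\mu=c(1-\gamma)^2$, the excess risk is governed by the tangent cone, up to factors depending only on $c$, $\ell$ and $L$.
- For white inputs and $c$ below an explicit threshold, the harmonic law is the sharp bound over all cones. We do not know whether this bound holds for all $c\le1$.
- The finite-gain bound was proved only for independent Gaussian inputs.
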